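# Lipschitzian Solution Maps over Convex Sets Without Lines Have $2^d$ Lipschitz Branches

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex set without lines in a finite-dimensional space, and let $L$ be a linear transformation. We determine the structure of the solution map of the affine variational inequality defined by $L$ and $C$ when this map is Lipschitz continuous on its domain. We assume neither solvability for all data nor any smoothness or semialgebraicity of $C$. The map is the union of $2^d$ single-valued Lipschitz maps, which are pairwise distinct exactly on the interior of the domain. The integer $d$ is at most the number of negative eigenvalues of $L+L^T$, with equality if $L$ is self-adjoint and $C$ has interior points. It is zero if and only if the problem is always solvable. For the semidefinite linear complementarity problem, $d\le 1$.

*Key words:* affine variational inequality; conic and semidefinite complementarity; Lipschitz continuity; normal map; number of solutions.
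*MSC subject classification:* Primary: 90C33; secondary: 49J53, 52A20.

## 1. Introduction

Let $V$ be a Euclidean space of dimension $n$, let $C\subseteq V$ be nonempty, closed and convex, and let $L:V\to V$ be linear. For $q\in V$, the affine variational inequality asks for a point $x$ with

$$x\in C,\qquad \langle Lx+q,\,y-x\rangle\ge 0\quad\text{for all }y\in C.$$

We denote its solution set by $\phi(q)$. The nonnegative orthant gives the linear complementarity problem (LCP), and the cone $\mathcal S^k_+$ of positive semidefinite matrices gives its semidefinite version (SDLCP). The problem has the Q-property if it is solvable for every $q$, and the GUS-property if it is uniquely solvable for every $q$. The map $\phi$ is called Lipschitzian if it is Lipschitz continuous on $\operatorname{dom}\phi=\{q:\phi(q)\ne\emptyset\}$.

For the LCP, P-matrices have Lipschitzian solution maps (Mangasarian and Shiau [10]). The converse under the Q-property was conjectured by Pang (see Gowda [7]) and proved by Murthy et al. [12]. Gowda and Sznajder [8] and Dontchev and Rockafellar [5] treated general polyhedra. Without the Q-property uniqueness can fail, as the matrix $-I$ shows. Stone [17] proved that a Lipschitzian LCP still has a constant number of solutions on the interior of its domain.

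Balaji et al. [2] took up these questions for the SDLCP. They proved that a monotone $L$ with a Lipschitzian solution map has the GUS-property, and they observed that $-I$ is not Lipschitzian on $\mathcal S^2$. Extensions to symmetric cones appear in Balaji [1] and Miao and Chen [11].

The closest recent work is that of Ma and Sun [9], which follows results of Chen et al. [3] on semidefinite programs. Ma and Sun show that the Aubin property implies strong regularity over $C^2$-cone reducible sets. With a covering argument, this gives Pang's implication for such sets. They also show that their local theorem fails for general convex sets; see also Ouyang and Milzarek [13]. These results concern interior points of $\operatorname{dom}\phi$. Yao and Yang [19] give criteria for Lipschitz behavior relative to the domain in the polyhedral case.

We describe Lipschitzian solution maps over every closed convex set without lines, with no solvability assumption. Theorem 2.4 shows that such a map consists of $2^d$ Lipschitz branches, where $d$ is at most the number of negative eigenvalues of $L+L^T$. This extends to all such sets the uniqueness theorem of [12], the GUS conclusion of [2, Theorem 2.2], and Stone's invariance theorem. Section 3 computes $d$ for self-adjoint $L$ when $C$ has interior points, and bounds it for the SDLCP.

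The proof uses the fact that normal vectors may be rescaled. Shrinking them moves a local question close to $C$, where a blow-up lowers the essential dimension. We then count the branches on the convex regions where the normal map is linear.

### 1.1. Notation and preliminaries

(i) $\mathbf B(z,r)$ is an open ball and $\Pi$ is the metric projection onto $C$. The normal and tangent cones of $C$ are $N_C(x)$ and $T_C(x)$.

(ii) $\operatorname{lin}C$ is the lineality space, $C^\perp=(C-C)^\perp$, and $e(C)=\dim C-\dim\operatorname{lin}C$.

(iii) Cones are closed and convex, and $K^\circ$ is the polar of $K$. A cone is proper if it is pointed and has interior points.

(iv) $\nu(L)$ is the number of negative eigenvalues of $L+L^T$.

(v) Sets converge in the Painlevé–Kuratowski sense. For closed convex sets, the projections then converge locally uniformly.

**Definition 1.1.** The map $\phi$ is *Lipschitzian* if there is $c>0$ such that $\operatorname{dist}(x,\phi(q'))\le c\|q-q'\|$ whenever $x\in\phi(q)$ and $q'\in\operatorname{dom}\phi$.

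**Definition 1.2.** Given linear maps $L,M:V\to V$, the *normal map* of $C$ is

$$F(z)=L\Pi(z)+M(z-\Pi(z)).$$

Robinson's normal map [15] is the case $M=I$. We put

$$D=F(V),\qquad U=\operatorname{int}D,\qquad \Omega=F^{-1}(U).$$

When we decompose a point as $z=x+u$, we mean that $x=\Pi(z)$. The map $F$ has Lipschitz constant $\Lambda=1+\|L\|+\|M\|$. It is affine on the convex set $C^\sharp=C+C^\perp$, which has interior points. Subscripts and primes pass from a set to these objects.

For a cone $K$, the map $F$ is also the normal map of $K^\circ$ with $L$ and $M$ interchanged, and $e(K^\circ)=e(K)$. Every statement about cones therefore has a *dual*. Put

$$K^\flat=K^\circ+\operatorname{lin}K,\qquad K^\natural=\operatorname{lin}K+K^\perp .$$

Then $x+u\in K^\sharp$ if and only if $u\in K^\perp$, and $x+u\in K^\flat$ if and only if $x\in\operatorname{lin}K$. The subspace $K^\natural$ has codimension $e(K)$, and $F(z+h)=F(z)+F(h)$ for $h\in K^\natural$. Since $F(x+u)=F(x)+F(u)$,

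$$F(K^\sharp)\subseteq F(K^\flat)\ \Longrightarrow\ D=F(K^\flat).\tag{1}$$

**Definition 1.3.** The set $C$ is *admissible*, with constant $\kappa>0$, if

$$\operatorname{dist}(z,F^{-1}(p))\le\kappa\|F(z)-p\|\qquad(z\in V,\ p\in D).\tag{2}$$

It is *regular* if, in addition, $F$ is a proper map and $U\neq\emptyset$.

For $M=I$ we have $F^{-1}(-q)=\{x-Lx-q:x\in\phi(q)\}$. Hence $D=-\operatorname{dom}\phi$, and $C$ is admissible whenever $\phi$ is Lipschitzian.

We use the Brouwer degree, Čech cohomology, and the following known results.

**Theorem 1.1** (Lyusternik–Graves; see [6]). *Let $F$ be continuous and satisfy the inequality in (2) for all $(z,p)$ near $(z_0,F(z_0))$ in $V\times V$. If $G$ has a Lipschitz constant less than $1/\kappa$, then $(F+G)(z_0)$ is interior to the range of $F+G$.*

**Theorem 1.2** (see Plastock [14]). *Consider a local homeomorphism from an open subset of $V$ into an open convex set $P\subseteq V$. If every segment in $P$ lifts from every preimage of its initial point, then each component of the domain is mapped homeomorphically onto $P$.*

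**Theorem 1.3** (Conley [4]). *Let a Lipschitz gradient field $G$ have exactly one zero in a closed ball, and let this zero be interior. Its Conley index for the flow of $-G$ is unchanged when $G$ is replaced by a sufficiently uniformly close field with the same properties. If $G$ is affine near the zero, the index is a pointed sphere whose dimension is the number of negative eigenvalues of $G'$.*

## 2. Main results

Multivalued Lipschitzian maps exist over every proper cone, however irregular its boundary.

**Example 2.1.** Let $K$ be proper, $n\geq1$. Choose a unit vector $a$ and $\delta>0$ with $\langle a,x\rangle\ge\delta\|x\|$ on $K$. Let $Lx=x-c\langle a,x\rangle a$ with $c\delta^2>1$. The solutions are the points $\Pi(ta-q)$ for which $t$ is a zero of

$$g_q(t)=c\langle a,\Pi(ta-q)\rangle-t.$$

This function equals $-t$ until $ta-q$ leaves $K^\circ$. After that its slope is at least $c\delta^2-1$, because $\Pi'(z)$ is positive semidefinite and fixes $\Pi(z)$ wherever it exists. Thus $\operatorname{dom}\phi=-K^\circ$. On this set the zeros are $0$ and a Lipschitz function of $q$, and they differ on its interior. Products of $d$ such problems are Lipschitzian and have $2^d$ solutions at interior points.

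Our first aim is to show that $F$ does not branch on $\Omega$. We need four lemmas.

**Lemma 2.1.** (i) *If $C$ is admissible, then $D$ is closed and $F:V\to D$ is open. If $\mathbf B(z,r)\subseteq\Omega$, then $\mathbf B(F(z),r/\kappa)\subseteq U$.*

(ii) *Let $C_j\to C'\neq\emptyset$, where each $C_j$ is admissible with constant $\kappa$. Then so is $C'$, and $D'$ is the set of limits of sequences $p_j\in D_j$. If such a sequence tends to $F'(z)$, there are $z_j\to z$ with $F_j(z_j)=p_j$.*

*Proof.* (i) Openness is immediate from (2). A sequence in $D$ with summable increments lifts to a Cauchy sequence, so $D$ is closed. If the last assertion failed, the second ball would contain a point of $D\setminus U$. By (2), this point would have a preimage in the first ball.

(ii) Every point $F'(z)$ is the limit of $F_j(z)$. Conversely, let $p_j\in D_j$ tend to $p$, and let $z\in V$. Choose $z_j\in F_j^{-1}(p_j)$ with $\|z_j-z\|\le\kappa\|F_j(z)-p_j\|$. Every cluster point of $z_j$ is a preimage of $p$ within $\kappa\|F'(z)-p\|$ of $z$. All assertions follow. □

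For $t>0$, define $\Phi_t(x+u)=x+tu$. These maps are homeomorphisms of $V$, and $\Phi_s\Phi_t=\Phi_{st}$.

**Lemma 2.2.** *Let $C$ be admissible. Then $\Phi_t(\Omega)=\Omega$ for all $t>0$. There is also $\tau\in(1,2]$ with the following property. If $F(z)=F(z')$ and $1/\tau\le t\le\tau$, then some $z''$ satisfies*

$$F(z'')=F(\Phi_tz),\qquad \tfrac12\|z-z'\|\le\|\Phi_tz-z''\|\le2\|z-z'\|.$$

*Proof.* Choose $\tau$ with $(1+\kappa\Lambda)(\tau-1)\le1/2$. The map $F\Phi_t-F=(t-1)M(I-\Pi)$ has Lipschitz constant $\Lambda|t-1|$. Theorem 1.1 gives $\Phi_t(\Omega)\subseteq\Omega$ for $t\in[1/\tau,\tau]$. The group law then gives the first assertion.

Put $\rho=\|z-z'\|$. By (2), $F(\Phi_tz)$ has a preimage $z''$ within $\kappa\Lambda|t-1|\rho$ of $\Phi_tz'$. Also, $\|\Phi_tz-\Phi_tz'\|$ differs from $\rho$ by at most $|t-1|\rho$. □

A *blow-up* of $C$ at $x\in C$ is a limit $C'$ of sets $C_j=(C-x_j)/t_j$, where $x_j\in C$, $x_j\to x$ and $t_j\downarrow0$. Any such sequence of sets has a convergent subsequence. The normal map of $C_j$ is

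$$F_j(w)=\big(F(x_j+t_jw)-Lx_j\big)/t_j .$$

By Lemma 2.1, blow-ups of an admissible set are admissible with the same constant.

**Lemma 2.3.** *Let $C'$ be a blow-up of an admissible set $C$, as above.*

(i) *We have $C'^\perp=C^\perp$ and $e(C')\le e(C)$. Either $C'$ is a translate of $T_C(x)$, or $e(C')<e(C)$. The strict inequality holds if $C$ is a cone and $x\notin\operatorname{lin}C$.*

(ii) *If $u_j\in N_C(x_j)$, $u_j\to u$ and $\mathbf B(x+u,2r)\subseteq\Omega$, then $F'(u)=Mu$ and $\mathbf B(Mu,r/\kappa)\subseteq U'$.*

*Proof.* (i) For $y\in C$ and $\lambda\geq 0$, we have $\lambda(y-x_j)\in C_j$ for large $j$. Hence $T_C(x)\subseteq C'\subseteq\operatorname{span}(C-C)$. This proves the first assertion. It also proves the last, since $\mathbb Rx\subseteq T_C(x)$ when $C$ is a cone.

Without changing $C_j$, we may assume $x_j-x\perp\operatorname{lin}C$. If a subsequence of $(x_j-x)/t_j$ converges, then $C'$ is a translate of $T_C(x)$. Otherwise let $w$ be a cluster point of $(x_j-x)/\|x_j-x\|$. Then $w\in T_C(x)$. Since $C_j$ contains $0$ and $(x-x_j)/t_j$, the ray through $-w$ also lies in $C'$. Thus $w\in\operatorname{lin}C'\setminus\operatorname{lin}C$.

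(ii) We have $F_j(u_j)=Mu_j$, so $F'(u)=Mu$. Decompose $w\in\mathbf B(u,r)$ as $\xi+\eta$ with respect to $C_j$. Both $\|\xi\|$ and $\|\eta-u_j\|$ are at most $\|w-u_j\|$. Hence, for large $j$ and all such $w$,

$$x_j+t_jw=\Phi_{t_j}(x_j+t_j\xi+\eta)\in\Phi_{t_j}\big(\mathbf B(x+u,2r)\big)\subseteq\Omega .$$

So $\mathbf B(u,r)\subseteq\Omega_j$, and Lemma 2.1 finishes the proof. □

The first half of the next proof is a tilting argument familiar from the theory of the Monge–Ampère measure.

**Lemma 2.4.** *Let $C$ be admissible. For $z$ in a dense subset of $\Omega$, there are no sequences $t_j\downarrow0$ and $z_j\ne\Phi_{t_j}z$ such that*

$$F(z_j)=F(\Phi_{t_j}z),\qquad\|z_j-\Phi_{t_j}z\|=o(t_j).$$

*Proof.* Let $O\subseteq\Omega$ be open and nonempty. Among the points of $O$ where $\Pi$ is differentiable, choose $z=x+u$ with $\Pi'(z)$ of largest rank. The projection $\Pi$ is the gradient of a convex function $\sigma$. The set $Z=\Pi^{-1}(x)=x+N_C(x)$ is the set of minimizers of $f=\sigma-\langle x,\cdot\rangle$. Let $H$ be the direction space of the smallest face of $Z$ containing $z$. Since $Z-z\subseteq\ker\Pi'(z)$, we have $H\subseteq\ker\Pi'(z)$. We claim that equality holds.

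We may suppose $H\ne V$. The point $z$ is extreme in $Z\cap(z+H^\perp)$. By Straszewicz's theorem [16, Theorem 18.6], this set has an exposed point $z'\in O$. Let $\ell$ be a linear function whose maximum on the set is attained only at $z'$. Let $\Delta\subseteq O$ be a closed ball of $z+H^\perp$ centered at $z'$.

On the compact set $\partial\Delta\cap\{\ell\ge\ell(z')\}$ we have $f>f(z')$. So for small $\varepsilon>0$, the function $f-\varepsilon\ell$ is larger on all of $\partial\Delta$ than at $z'$. It therefore has an interior minimizer on $\Delta$. This persists under small changes of the linear term and small translations of $\Delta$ along $H$.

Thus the $H^\perp$-component of $\Pi$ maps each nearby translate of $\Delta$ onto a set with interior points in $H^\perp$. The area formula and the theorems of Rademacher and Fubini give a point of $O$ where $\Pi'$ has rank at least $\dim H^\perp$. This proves the claim.

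It follows that $N_C(x)$ spans $H$ and contains $u$ in its relative interior. Near $u$, the normal map of $T_C(x)$ is therefore the linear map

$$\xi+\eta\mapsto L\xi+M\eta\qquad(\xi\in H^\perp,\ \eta\in H).\tag{3}$$

By Lemmas 2.3(ii) and 2.1(i), this map is open, and hence invertible.

Suppose that sequences as in the statement exist. Write $z_j=(x+\xi_j)+t_j(u+\eta_j)$ with $\Pi(z_j)=x+\xi_j$. Then $\xi_j,\eta_j\to0$ and $L\xi_j+t_jM\eta_j=0$. Put $\rho_j=\|(\xi_j,t_j\eta_j)\|$, and let $(\xi,\eta)\ne0$ be a cluster point of $(\xi_j,t_j\eta_j)/\rho_j$.

Monotonicity of $N_C$ gives $\langle\xi_j,\eta_j-h\rangle\ge0$ for all small $h\in H$. Hence $\xi\in H^\perp$. Differentiability gives

$$\xi_j=\Pi'(z)(\xi_j+\eta_j)+o(\|\xi_j\|+\|\eta_j\|).$$

Multiplying by $t_j/\rho_j$ and passing to the limit, we get $\Pi'(z)\eta=0$, so $\eta\in H$. Now $L\xi+M\eta=0$ contradicts the invertibility of (3). □

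**Theorem 2.1.** *If $C$ is admissible, then $F:\Omega\to U$ is a covering map. Over an open convex subset of $U$, its inverse branches are $\kappa$-Lipschitz. Moreover,*

$$\mathbf B(p,r)\subseteq D\ \Longrightarrow\ \text{distinct points of }F^{-1}(p)\text{ are at least }r/\Lambda\text{ apart}.\tag{4}$$

*Proof.* It suffices to prove that $F$ is locally injective on $\Omega$. Indeed, the local inverses are then $\kappa$-Lipschitz by (2), so segments lift and Theorem 1.2 applies. Also, if $F(z)=p$, the connected set $\mathbf B(z,r/\Lambda)$ lies in one sheet over $\mathbf B(p,r)$, which gives (4).

We use induction on $e(C)$, for all $L$ and $M$ at once. If $e(C)=0$, then $F$ is affine and the assertion is clear.

*Step 1.* Let $z=x+u\in\Omega$, and suppose that the theorem holds for all blow-ups of $C$ at points near $x$. We show that $F$ is injective near $z$.

Choose a small $r$ with $\mathbf B(z,3r)\subseteq\Omega$, and put $\delta=r/(2\kappa\Lambda)$. Call $\rho>0$ a *gap* of $(w,t)$ if the fiber through $\Phi_tw$ has a point at distance $\rho t$ from $\Phi_tw$. We first observe:

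$(*)$ If $w_j\to w\in\mathbf B(z,r)$, $t_j\downarrow0$, and $\rho_j\le\delta$ is a gap of $(w_j,t_j)$, then $\rho_j\to0$.

Otherwise, a blow-up with base points $\Pi(w_j)$ has two points of the fiber over $M(w-\Pi w)$ at a distance in $(0,\delta]$. This contradicts Lemma 2.3(ii) and (4) for the blow-up.

By $(*)$ with $w=z$, there are an open neighborhood $O\subseteq\mathbf B(z,r)$ of $z$ and $t_0>0$ such that no pair in $O\times(0,t_0]$ has a gap in $[\delta/4,\delta]$. Let $O'$ be the set of $w\in O$ for which $(w,t_0)$ has a gap less than $\delta/4$. It is open by (2).

By Lemma 2.2, a gap $\rho$ of $(w,t)$ produces a gap of $(w,t/\tau)$ that is at most $4\rho$. Hence, for $w\in O'$, every pair $(w,t_0\tau^{-j})$ has a gap less than $\delta/4$. These gaps tend to zero by $(*)$. Lemma 2.4 now forces $O'=\emptyset$.

If $F$ were not injective near $z$, a fixed number of applications of Lemma 2.2 to a sufficiently close pair would produce a point of $O'$. This completes Step 1.

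*Step 2.* Let $C=K$ be a cone. By Lemma 2.3(i), Step 1 and its dual, $F$ is locally injective on $\Omega\setminus K^\natural$. Suppose that $\Omega$ meets $K^\natural$. Then $0\in U$, so $D=V$ and $F$ is open. In particular, $F$ agrees with a linear isomorphism on each of $K^\sharp$ and $K^\flat$. If $e(K)=1$, these two sets are half-spaces and $F$ is injective.

If $e(K)\ge2$, then $F$ is a covering over the connected set $V\setminus F(K^\natural)$. Assume that it has more than one sheet. Every $p\in\operatorname{int}F(K^\sharp)$ then has a preimage $z=x+u\notin K^\sharp$. For $0<t<1$,

$$F(\Phi_tz)=(1-t)Lx+tp\in F(K^\sharp),\qquad \Phi_tz\notin K^\sharp .$$

Letting $t\to0$ shows that $F$ is not injective near $x$. Hence $x\in\operatorname{lin}K$, that is, $z\in K^\flat$. By (1), $D=F(K^\flat)\ne V$, a contradiction. So there is only one sheet. Being open, $F$ is injective on all of $V$.

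*Step 3.* For general $C$, Lemma 2.3(i), Step 2 and the induction hypothesis cover every blow-up. Hence Step 1 applies at every point of $\Omega$. □

Counting preimages over a region where $F$ is linear, as in Step 2, is an idea also used by Ma and Sun [9]. The next lemma is in the spirit of the Černavskiĭ–Väisälä theory of finite open maps [18]. We give a direct proof.

**Lemma 2.5.** *Let $C$ be regular.*

(i) *The set $U$ is connected and dense in $D$. If $W$ is an open neighborhood of $p\in D$, then all points of $U$ sufficiently near $p$ lie in one component of $U\cap W$.*

(ii) *The fibers over $U$ have a common finite cardinality $m(C)$, and no fiber is larger. Every blow-up of $C$ is regular.*

*Proof.* Let $W$ be open and let $U_1$ be a component of $U\cap W$. We claim that $\overline{U}_1\cap W$ is open in $D$. Since $F$ is proper, the covering over $U_1$ has finitely many sheets. By (2), their number bounds the size of every fiber over $\overline U_1$.

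Let $Y$ be the part in $W$ of the boundary of $\overline U_1$ relative to $D$. Then $Y\cap U=\emptyset$. Suppose $Y\ne\emptyset$. Choose $p\in Y$ whose fiber is largest among points of $Y$, and choose $z\in F^{-1}(p)$. Let $W'\subseteq W$ be a small ball about $p$, and let $O$ be the component of $F^{-1}(W')$ containing $z$. The map $F:O\to W'$ is proper.

By (2), every point of $D\cap W'$ has a preimage near each point of $F^{-1}(p)$. The choice of $p$ therefore makes $F$ injective on $E=O\cap F^{-1}(Y)$. The set $O\setminus E$ is the union of the open sets

$$O_1=O\cap F^{-1}(\overline U_1\setminus Y),\qquad O_2=O\setminus F^{-1}(\overline U_1).$$

Both are nonempty, because $F(O)$ is a neighborhood of $p$ in $D$. The degree of $F:O\to W'$ is zero, since $W'\not\subseteq D$. As $F(O_1)$ and $F(O_2)$ are disjoint, it follows that

$$\deg(F,O_2,y)=0\qquad(y\in W'\setminus F(E)).\tag{5}$$

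For an open subset of $V$, the compactly supported cohomology group $H^n_c$ is freely generated by the components, and proper maps act on it by degrees. Choose components $\omega_i$ of $O_i$. Since $O$ is connected, the class $[\omega_2]-[\omega_1]\in H_c^n(O\setminus E)$ vanishes in $H^n_c(O)$. It is therefore the coboundary of a class in $H_c^{n-1}(E)$.

The map $F$ sends $E$ homeomorphically onto a closed subset of $W'$. By naturality, $[\omega_2]-[\omega_1]=F^*\beta$ for some $\beta\in H_c^n(W'\setminus F(E))$. By (5), the coefficients of the components of $O_2$ in $F^*\beta$ have sum zero. In $[\omega_2]-[\omega_1]$ their sum is one. This contradiction proves the claim.

Taking $W=V$ and using the connectedness of $D$, we get $D=\overline U_1$ and $U=U_1$. For general $W\ni p$, take a component of $F^{-1}(W)$ that meets $F^{-1}(p)$. Its image is a connected neighborhood of $p$ in $D$. This image meets some $U_1$, so by the claim it lies in $\overline U_1$. This proves (i) and the first part of (ii).

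By Lemma 2.1(ii), the fibers of a blow-up $C'$ have at most $m(C)$ points. Then (2) shows that $F'$ is proper. The affine map $F'|C'^\sharp$ must be injective, so $U'\ne\emptyset$. □

**Lemma 2.6.** *Let $C_j\to C'$ as in Lemma 2.1(ii), with $C'$ regular. Every compact subset of $U'$ lies in $U_j$ for large $j$. Let $p\in U'$, and let $G$ be a bounded open set containing $F'^{-1}(p)$. For large $j$, the set $F_j^{-1}(p)\cap G$ has exactly $m(C')$ points, one tending to each point of $F'^{-1}(p)$.*

*Proof.* The local degree of $F'$ at each point of $\Omega'$ is $\pm1$. Stability of the degree gives the first assertion. The second follows from Lemma 2.1(ii) and (4). □

**Theorem 2.2.** *If $C$ is regular, then $U$ is simply connected. With $m=m(C)$, there are Lipschitz maps $s_1,\dots,s_m:D\to V$ such that $F^{-1}(p)=\{s_1(p),\dots,s_m(p)\}$ for all $p\in D$.*

*Proof.* We prove simple connectivity by induction on $e(C)$, treating cones first at each stage. We may assume $D\ne V$. Let $P=\operatorname{int}F(C^\sharp)$, a nonempty convex subset of $U$. Take a loop in $U$ based in $P$, and lift it to a path $z(\theta)=x(\theta)+u(\theta)$ in $\Omega$.

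If $C$ is a cone, we choose the lift as follows. The proper map $F$ has degree zero, so some component of $\Omega$ carries the orientation opposite to that on $\operatorname{int}C^\flat$. This component misses $C^\flat$, and we lift into it. Then $x(\theta)\notin\operatorname{lin}C$ for all $\theta$. For cones and for general sets alike, Lemma 2.3(i) now shows that $U'$ is simply connected for every blow-up at a point $x(\theta)$.

For $0<t\le1$, put

$$\gamma_t(\theta)=F(\Phi_tz(\theta))=Lx(\theta)+tMu(\theta).$$

This is a path in $U$. Since $Lx(\theta)\in\overline P$, its endpoints lie in $P$, at distance at least a constant times $t$ from $V\setminus P$. It suffices to deform one $\gamma_t$ into $P$ with its endpoints fixed.

Call a curve *$(R,t)$-controlled* if it starts at a point of $\gamma_t$, has length at most $Rt$, and stays at distance at least $t/R$ from $V\setminus U$. We claim:

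(a) There is $R\geq1$ such that, for $t\le1/R$, every point of $\gamma_t$ is joined by an $(R,t)$-controlled curve to a point at distance at least $t/R$ from $V\setminus P$.

(b) For each $R'$ and all small $t$, every closed $(R',t)$-controlled curve is null-homotopic in $U$.

If either claim fails, it fails along sequences $t_j\downarrow0$ and $\theta_j\to\theta$, with $R_j\to\infty$ in case (a). Pass to a blow-up with base points $x(\theta_j)$. The rescaled points $\gamma_{t_j}(\theta_j)$ tend to $Mu(\theta)$, which lies in $U'$ by Lemma 2.3(ii).

For (a), join $Mu(\theta)$ to $P'=\operatorname{int}F'(C'^\sharp)$ by a polygonal path in the connected set $U'$. By Lemma 2.6, a fixed neighborhood of this path lies in $U_j$ for large $j$. Since $C'^\perp=C^\perp$, the rescaled convex sets $P_j$ converge to $\overline{P'}$. They therefore contain a fixed ball about the endpoint. This contradicts the failure of (a).

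For (b), a subsequence of the rescaled curves converges uniformly to a closed curve. By Lemma 2.1(ii), the limit lies in $U'$. It contracts within a compact subset of $U'$. By Lemma 2.6, the $j$th curve contracts in $U_j$ for large $j$, again a contradiction.

Fix a small $t$. Divide $\gamma_t$ into arcs of diameter less than $t/(2R)$, and replace these by chords. At each division point attach a curve from (a). Enlarging $R$ beforehand, we may use constant curves at the two ends. A chord, its two attached curves, and the segment in $P$ between their far ends form a closed $(6R,t)$-controlled curve. By (b), $\gamma_t$ deforms into $P$. Thus $U$ is simply connected.

The covering is therefore trivial, with branches $s_i:U\to V$. If $W$ is a small ball about $p\in D$, then by (2) each component of $F^{-1}(W)$ is close to a single point of $F^{-1}(p)$. By Lemma 2.5(i), each $s_i$ extends continuously to $D$. By (2), the extensions exhaust every fiber.

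Finally, let $\sigma_i=s_i\circ F$. For $z'$ near $z$, the point of $F^{-1}(F(z))$ nearest to $\sigma_i(z')$ is $\sigma_i(z)$. So (2) gives $\|\sigma_i(z')-\sigma_i(z)\|\le\kappa\Lambda\|z'-z\|$. Since this holds near every $z$, the map $\sigma_i$ is $\kappa\Lambda$-Lipschitz on $V$. Another use of (2) shows that $s_i$ is $\kappa^2\Lambda$-Lipschitz. □

We now count the branches for a regular cone $K$. Put

$$J(z)=\{i:s_i(F(z))=z\}.$$

As $z$ runs through a fiber, these nonempty sets partition $\{1,\dots,m\}$. They have the following properties, together with their duals.

(J1) $J(z')\subseteq J(z)$ for $z'$ near $z$, because each $s_i(D)$ is closed. In particular, $J$ is constant on any connected set on which $|J|$ is constant.

(J2) $|J(x)|=m(T_K(x))$ for $x\in K$. This follows from Lemma 2.6, since the branches that stay bounded under rescaling at $x$ are exactly those in $J(x)$.

(J3) $J(z)\subseteq J(\Pi z)$. Indeed, $\Phi_t$ preserves the component $s_i(U)$ of $\Omega$ and its closure $s_i(D)$, and we may let $t\to0$.

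(J4) $J(\lambda x+y)\subseteq J(x)$ for $x,y\in K$ and $\lambda>0$. Indeed, the tangent cone at every positive combination of $x$ and $y$ is $\operatorname{cl}(K+\mathbb Rx+\mathbb Ry)$, so (J1) and (J2) apply.

Call $z$ *full* if $|J(z)|=m$. In the next two proofs we may pass to the induced map $V/K^\natural\to V/F(K^\natural)$. After a linear identification of these spaces, it is the normal map of a regular proper cone in dimension $e(K)$, with the same $m$.

**Lemma 2.7.** *Let $K$ be a regular cone.*

(i) *If $K\setminus\operatorname{lin}K$ has no full point, then $F(K^\sharp)\subseteq F(K^\flat)$.*

(ii) *If $a\in K$ and $D+\mathbb RF(a)=D$, then $a$ is full.*

*Proof.* We prove both statements by induction on $e(K)$. They are trivial when $e(K)=0$. We may assume that $K$ is proper.

(i) Call $x\in K\setminus\{0\}$ *maximal* if $J(x)$ is maximal under inclusion among such points. Let $x$ be maximal. Since it is not full, its fiber contains another point $z=y+v$. Here $v\neq0$, because $F$ is injective on $K$, and $Lx=Ly+Mv$. We claim that $y=0$.

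Let $T=T_K(x)$, and let $p$ lie in the range $D_T$ of its normal map. Choose $t_j\downarrow0$ and $p_j\in D$ with $p_j=F(x)+t_jp+o(t_j)$. By (2), there are preimages $z_j\to z$ of $p_j$. For every real $\lambda$,

$$F(\Phi_{1+\lambda t_j}z_j)=F(x)+t_j(p+\lambda Mv)+o(t_j).$$

Hence $D_T+\mathbb RMv=D_T$. The vector $a=y-x$ lies in $T$, and $La=-Mv$. Since $e(T)<e(K)$, statement (ii) for $T$ gives $m(T_T(a))=m(T)$.

For $0<t<1$, the tangent cone of $K$ at $x_t=y+t(x-y)$ equals $T_T(a)$. By (J1) and (J2), $J(x_t)=J(x)\subseteq J(y)$. The point $y+tv$ is another point in the fiber of $x_t$. So $J(y+tv)$ is disjoint from $J(x)$, and it lies in $J(y)$ by (J3). Thus $J(y)$ strictly contains $J(x)$, and maximality forces $y=0$.

Let $K_0=\{v\in K^\circ:F(v)\in F(K)\}$, a convex cone. Choose $v_0$ in its relative interior and $i\in J(v_0)$. By the dual of (J4), $i\in J(v)$ for all $v\in K_0$. We have just seen that the fiber of each maximal $x$ contains a point of $K_0$ different from $x$. Therefore $i\notin J(x)$ for maximal $x$, and hence for all $x\in K\setminus\{0\}$. By (J3), $\Pi s_i(p)=0$ for every $p\in D$. This gives $F(K)\subseteq F(K^\circ)$.

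(ii) Suppose first that some $x\in K\setminus\{0\}$ is full, and let $T=T_K(x)$. Then $m(T)=m$ and $D_T+\mathbb RLa=D_T$. By induction,

$$m=m(T_T(a))=m(T_K(x+a))=|J(x+a)|.$$

So $a$ is full by (J4). If there is no such $x$, then (i) and (1) give $D=F(K^\circ)$, a pointed cone. Hence $a=0$, which is full. □

A *reduction* replaces $K$ by $T_K(x)$ for a full point $x\in K\setminus\operatorname{lin}K$, or dually by $K\cap v^\perp$ for a full point $v\in K^\circ\setminus K^\perp$. It preserves regularity and $m$, and it lowers $e$.

Call $K$ *diagonal of order $d$* if

$$K=\operatorname{lin}K+\operatorname{cone}(a_1,\dots,a_d),\qquad K^\circ=K^\perp+\operatorname{cone}(b_1,\dots,b_d),$$

where $\langle a_i,b_k\rangle=0$ for $i\neq k$, $\langle a_i,b_i\rangle<0$, and $F(a_i)-F(b_i)\in F(K^\natural)$. Modulo $K^\natural$, this is the LCP with matrix $-I$ of order $d$. In particular, $e(K)=d$, $m(K)=2^d$ and $F(K^\sharp)=F(K^\flat)$.

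**Theorem 2.3.** *Every regular cone becomes diagonal after finitely many reductions. In particular, $m(K)$ is a power of two.*

*Proof.* We use induction on $e(K)$. It suffices to show that a regular proper cone admitting no reduction is diagonal. Here $L$ and $M$ are invertible. Replacing $F$ by $L^{-1}F$, we assume $L=I$. Lemma 2.7(i), its dual and (1) give

$$D=K=MK^\circ .$$

Every nonzero $x\in K$ satisfies

$$\langle x,M^{-1}x\rangle<0,\tag{6}$$

since otherwise the segment from $x$ to $M^{-1}x$ would lie in one fiber. We show that $K$ is simplicial. For this we may assume $n\ge2$.

*Step 1: retractions.* Put $r_i=\Pi\circ s_i:K\to K$. For a set $S$ of indices, put $K_S=\{x\in K:S\subseteq J(x)\}$. Since $p-r_i(p)\in K$, (J3) and (J4) give $J(r_i(p))\supseteq J(p)\cup\{i\}$. Hence the composition $r$ of the maps $r_i$, $i\in S$, in any order, retracts $K$ onto $K_S$.

Such a composition is again one of the maps $r_l$. To see this, let $s_k(p)=x+u$ and $s_i(x)=x'+u'$. Then $x=x'+Mu'$ with both terms in $K$, so $\langle x,u\rangle=0$ implies $\langle x',u\rangle=0$. Thus $x'+(u+u')$ is a preimage of $p$ with projection $x'=r_ir_k(p)$. It depends continuously on $p$, so it is a branch.

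The map $p\mapsto M^{-1}p$ is also a branch. If $r=r_l$ vanishes at an interior point of $K$, then $s_l$ is this branch, and $r\equiv0$. So if $K_S\ne\{0\}$, the set $\{r\ne0\}$ lies between $\operatorname{int}K$ and $K$. It is therefore contractible, and it retracts onto $K_S\setminus\{0\}$. We conclude that the compact set $X_S=K_S\cap\{\|x\|=1\}$ is empty or contractible.

*Step 2: a boundary point with many branches.* Let $X=\partial K\cap\{\|x\|=1\}$, a sphere of dimension $n-2$. By (J2) and induction, $|J(x)|=2^{d(x)}$ for $x\in X$. We have $d(x)\ge1$: for a nonzero $u\in N_K(x)$, the distinct points $x+tu$ and $x+tMu$ have the same image and tend to $x$. Let $h$ be the maximum of $d(x)$ on $X$.

We claim that if $Y$ is a union of sets $X_{J(x)}$ with $x\in X$ and $d(x)\ge k$, then

$$\check H^i(Y)=0\qquad(i>h-k).\tag{7}$$

For $k=h+1$ the set $Y$ is empty. Let $k\le h$, assume the claim for $k+1$, and put $Y'=\{x\in Y:d(x)>k\}$. The set $Y\setminus Y'$ is a finite disjoint union of relatively closed sets $X_S\setminus Y'$ with $|S|=2^k$. Hence

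$$\check H^i(Y,Y')=\bigoplus_S\check H^i(X_S,X_S\cap Y').$$

The claim for $k+1$ applies to $Y'$ and to each $X_S\cap Y'$. Since $X_S$ is contractible, the exact sequences of these pairs give (7).

Interior points of $K$ have $|J|=1$, so $X$ is the union of the sets $X_{J(x)}$, $x\in X$. Since $\check H^{n-2}(X)\ne0$, (7) with $k=1$ gives $h\ge n-1$.

*Step 3: splitting off a ray.* Choose $x\in X$ with $d(x)\ge n-1$, and let $T=T_K(x)$. By induction, $T$ reduces to a diagonal cone of order $d(x)$. But $e(T)\le n-1$, and reductions lower $e$. So $T$ is itself diagonal of order $n-1$, with $\operatorname{lin}T=\mathbb Rx$. Consequently $T^\circ$ is simplicial and $T=MT^\circ+\mathbb Rx$.

Write $p\in K\subseteq T$ as $Mv+\lambda x$ with $v\in T^\circ=K^\circ\cap x^\perp$. Then

$$0\ge\langle x,M^{-1}p\rangle=\lambda\langle x,M^{-1}x\rangle,$$

so $\lambda\ge0$ by (6). Thus $K=MT^\circ+\mathbb R_+x$ is simplicial.

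Finally, let $a_1,\dots,a_n$ generate $K$. The vectors $b_i=M^{-1}a_i$ generate $K^\circ$, so each is orthogonal to all the $a_k$ but one. By (6), the exception is $a_i$. Hence $K$ is diagonal. □

We can now prove the main theorem.

**Theorem 2.4.** *Let $C\subseteq V$ be a nonempty closed convex set containing no line, and let $L$ be linear. If $\phi$ is Lipschitzian, there are an integer $d$ with $0\le d\le\nu(L)$ and Lipschitz maps $x_1,\dots,x_{2^d}:\operatorname{dom}\phi\to C$ such that*

$$\phi(q)=\{x_1(q),\dots,x_{2^d}(q)\}\qquad(q\in\operatorname{dom}\phi).$$

*Moreover:*

(i) *$\operatorname{dom}\phi$ is the closure of its interior, which is connected and simply connected.*

(ii) *There are exactly $2^d$ solutions at each interior point of $\operatorname{dom}\phi$, and at most $2^{d-1}$ at each boundary point.*

(iii) *The Q-property, the GUS-property and the equality $d=0$ are equivalent.*

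*Proof.* Take $M=I$, so that $C$ is admissible. As $R\to\infty$, the sets $C/R$ converge to the recession cone $K$ of $C$. This cone is pointed, and it is admissible by Lemma 2.1. Its normal map $F_K$ is the identity on $K^\circ$, which has interior points.

Let $s$ be an inverse branch of $F_K$ over $\operatorname{int}K^\circ$, as in Theorem 2.1. The point $s(\lambda p)/\lambda$ varies continuously with $\lambda>0$ in a discrete fiber. So $s$ is positively homogeneous, and $\|s(p)\|\le\kappa\|p\|$. By (2), $F_K^{-1}(0)=\{0\}$. Thus $K$ is regular.

Since $F(Rz)/R\to F_K(z)$ uniformly on the unit sphere, there is $c>0$ with $\|F(z)\|\ge c\|z\|$ for large $z$. Lemma 2.6 now shows that $C$ is regular and $m(C)=m(K)$. By Theorem 2.3, $m(C)=2^d$, where $K$ reduces to a diagonal cone $K'$ of order $d$.

Theorem 2.2 gives the maps $x_i(q)=\Pi s_i(-q)$. Since $\Pi$ is injective on each fiber, that theorem and Lemma 2.5 also give (i) and the interior count. At a preimage of a boundary point of $D$, the local degree is zero. So at least two branches pass through each such preimage, which completes (ii).

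If $D=V$, then $F:V\to V$ is a covering and $d=0$. If $d=0$, then $F$ has degree $\pm1$ and is onto, so the GUS-property holds. This proves (iii).

It remains to bound $d$. With $a_i,b_i$ as in the definition of a diagonal cone,

$$La_i-b_i\in L(\operatorname{lin}K')+K'^\perp .$$

Subtracting an element of $\operatorname{lin}K'$ from each $a_i$, we arrange that $La_i-b_i\in K'^\perp$. Then $\langle a_k,La_i\rangle=\langle a_k,b_i\rangle$. So $L$ is negative definite on the span of $a_1,\dots,a_d$, and $d\le\nu(L)$. □

Conversely, a finite union of Lipschitz maps with a common domain is Lipschitzian. Some hypothesis on lines is needed: for $C=V\neq\{0\}$ and $L=0$, the map $\phi$ is Lipschitzian and $\phi(0)=V$.

## 3. Some special transformations and cones

For monotone $L$ we have $\nu(L)=0$. Theorem 2.4 then shows that a Lipschitzian solution map over a set without lines has the GUS-property. We treat two further cases.

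### 3.1. Self-adjoint transformations

Here $\phi(q)$ is the set of stationary points of $\frac12\langle x,Lx\rangle+\langle q,x\rangle$ on $C$. We follow the Morse index along the branches. A related propagation of inertia is used for definable functions in [13].

**Theorem 3.1.** *Let $C$ be closed and convex, with interior points and without lines. If $L$ is self-adjoint and $\phi$ is Lipschitzian, then $L$ is invertible, and there are exactly $2^{\nu(L)}$ solutions at each interior point of $\operatorname{dom}\phi$.*

*Proof.* The map $F$ has finite fibers and agrees with $L$ on $C$, so $L$ is invertible. It remains to show that $\nu(L)\le d$.

Multiplying $L$ and $q$ by a positive constant, we may assume $\|L\|<1$. Put $A=(I-L)^{-1}$, which is positive definite. Then $AF=A-\Pi$ is a Lipschitz gradient field. Assign to $z\in\Omega$ its Conley index as a zero of $A(F-F(z))$. By Theorem 1.3 and (4), this index is constant on each branch.

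Consider the passage from $C$ to its recession cone $K$, followed by the reductions to $K'$. Each step is a limit of rescalings that preserves $m$. By Lemma 2.6, (4) and Theorem 1.3, each step also preserves the list of indices of the branches.

On $\operatorname{int}C$ the field has derivative $A-I$, which has $\nu(L)$ negative eigenvalues. For the cone $K$, the derivative on $\operatorname{int}K^\circ$ is $A$, which has none. So the list contains spheres of dimensions $\nu(L)$ and $0$.

For $K'$, each branch contains a point near which the field is $A-P_W$. Here $P_W$ is the orthogonal projection onto a subspace $W$ with $\operatorname{lin}K'\subseteq W\subseteq\operatorname{span}K'$. The numbers of negative eigenvalues of these matrices differ by at most $e(K')=d$. Hence $\nu(L)\le d$. □

Every value of $d$ between $0$ and $n$ occurs. Take $C=\mathbb R^n_+$ and a diagonal $L$ with $d$ entries equal to $-1$ and the rest equal to $1$.

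### 3.2. Semidefinite cones

**Theorem 3.2.** *Let $C=\mathcal S^{k_1}_+\times\dots\times\mathcal S^{k_r}_+$, and let $\phi$ be Lipschitzian. Then $d\le r$. In particular, a Lipschitzian SDLCP satisfies exactly one of the following:*

(i) *It has the GUS-property.*

(ii) *It lacks the Q-property. It has exactly two solutions at each interior point of $\operatorname{dom}\phi$ and exactly one at each boundary point.*

*Proof.* A tangent cone of $\mathcal S^k_+$ is the product of a subspace and a copy of some $\mathcal S^l_+$. A face of $\mathcal S^k_+$ is a copy of some $\mathcal S^l_+$. Hence the diagonal cone in Theorem 2.3 is, modulo its lineality space, a product $\mathcal S^{l_1}_+\times\dots\times\mathcal S^{l_r}_+$. This product is simplicial only if every $l_i\le1$, so $d\le r$. The alternative follows from Theorem 2.4 with $r=1$. □

By Theorems 3.1 and 3.2, a self-adjoint transformation on $\mathcal S^k$ with a Lipschitzian SDLCP solution map has at most one negative eigenvalue. This explains [2, Example 2.2], since $-I$ has three negative eigenvalues on $\mathcal S^2$.
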